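\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\X}{\mathcal{X}_N}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}

\title{How Much Unlabeled Data Can Semi-supervised\\ Distributionally Robust Optimization Use?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-supervised distributionally robust optimization (SSL-DRO) estimator of Blanchet and Kang confines an optimal transport adversary to the $n$ labeled and $N-n$ unlabeled predictors. We show that its use of the unlabeled sample saturates. Take a convex loss with $p$ parameters, and any cost and radius chosen without looking at the unlabeled data. Along any perturbation of the unlabeled distribution with score bounded by one, the exact solution retains Fisher information at most $2(n+p+1)$, however large $N$ is. For logistic regression on a Gaussian mixture in dimension $d\le n$, the worst-case excess risk is at least of order $\frac dn\cdot\frac{d}{d+\log(N/n)}$, although a moment estimator achieves $d/N$. For regular targets, nonatomic predictors and $N/n\to\infty$, we determine the best local asymptotic minimax risk attainable from the labeled data and a fixed number of such solutions. Finally, for predictors with a bounded density in dimension at least three, the quadratic cost with $N=\gamma n$ and a radius of the order proposed by Blanchet and Kang gives no gain over supervised learning in this risk.
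\end{abstract}

\section{Introduction}

We give lower bounds on the error of the semi-supervised learning (SSL) method of Blanchet and Kang \cite{BK}, together with transport costs that attain the asymptotic bound.

Let us recall the method. We observe labeled data $\D=\{Z_i=(X_i,Y_i)\}_{i=1}^n$, with empirical measure $P_n$, and $M=N-n\ge1$ unlabeled predictors $X_{n+1},\dots,X_N\in\R^d$. The set $\X$ contains $\D$ and every unlabeled predictor paired with every candidate label. Given a loss $l$, a cost $c$ with transport discrepancy $D_c$, and a radius $\delta$, the SSL-DRO estimator solves
\begin{equation}\label{DRO}
\min_{\beta}\ \max_{P\in\mathcal P(\X):\,D_c(P,P_n)\le\delta}E_P[l(X,Y,\beta)] .
\end{equation}
Blanchet and Kang argue, by heuristics and experiments, that the support constraint improves generalization. They also find the order of an optimal radius for linear regression. The formulation leaves the cost free, so one may ask how much improvement the best cost could deliver when unlabeled data are abundant.

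Our answer is that, for a convex loss and $\beta\in\R^p$, one solution of \eqref{DRO} is about as informative as $n+p+1$ well-placed unlabeled points, at best (Theorem~\ref{thm:info}). This holds for every $N$. The cost and radius may be arbitrary functions of the labeled sample.

We draw three consequences. First, SSL-DRO can miss the semi-supervised rate of convergence. For logistic regression on a Gaussian mixture, with $d$ fixed and $N=n^2$, its worst-case excess risk is at least of order $1/(n\log n)$, while $1/n^2$ is achievable (Theorem~\ref{thm:gauss}).

Second, for regular targets, nonatomic predictors and $N/n\to\infty$, we find the largest possible reduction in local asymptotic minimax risk (Theorems~\ref{thm:lam} and~\ref{thm:sharp}). As an example, consider estimating the mean of $Y=\operatorname{sign}(X)+\sigma e$, where $X$ and $e$ are independent standard normal variables and $\sigma>0$. The optimal risks are
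\[
\underbrace{\sigma^2+1}_{\text{supervised}}\ >\
\underbrace{\sigma^2+\tfrac12}_{\text{SSL-DRO, optimized over costs}}\ >\
\underbrace{\sigma^2}_{\text{unrestricted SSL}} .
\]

Third, take the quadratic cost, $N=\gamma n$, and the order of the radius found in \cite{BK}. If the predictors have a bounded density and $d\ge3$, the information falls to $O(n^{1/2+3/(2d+2)})=o(n)$, and the reduction is zero (Theorem~\ref{thm:radius}).

Three notes delimit these results. The loss, cost and radius of each solution must not depend on the unlabeled sample, although cross-validation over a finite grid is covered. We study the exact solution of \eqref{DRO}, rather than the smoothed approximation used for computation in \cite{BK}. Finally, our bounds use distributions that share a support, so they do not exclude gains from learning an unknown support.

\section{Alternative Procedures and Related Bounds}

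Other SSL procedures can use all of the unlabeled data. Efficiency bounds, and estimators that attain them, are given by Zhang, Brown and Cai \cite{ZBC} for means and by Xu, Witten and Shojaie \cite{XWS} for general targets. \c{T}ifrea et al.\ \cite{TYSY} study the minimax rates for two-component Gaussian mixtures. Their lower bounds apply to all estimators. Ours are larger, and measure the loss incurred by passing the unlabeled data through \eqref{DRO}. The robust SSL methods of Frogner et al.\ \cite{FCCS} and Najafi et al.\ \cite{NMKM} use more than the support of the unlabeled sample and are outside our scope.

For supervised DRO, Blanchet, Murthy and Si \cite{BMS} find the limit law of the estimator. Lam \cite{Lam} shows that a broad class of modifications cannot asymptotically improve on empirical risk minimization in the absence of side information; see also \cite{LW}. In \eqref{DRO} side information is present, and the question is how much of it survives. We are not aware of a published lower bound on the risk of \eqref{DRO} beyond those valid for all estimators.

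Two ingredients of our proof are known. One is that few constraints determine the solution of a convex program, as in scenario optimization \cite{CC,CG}. In particular, Chen, Fattahi and Shafiee \cite{CFS} obtain least favorable distributions with at most $n+p+1$ atoms for transport DRO with piecewise concave losses. The other is the spatial Markov property of random hulls, used by Baldin and Rei\ss{} \cite{BR} and developed in general by Last and Molchanov \cite{LM}. Identity \eqref{identity} below is a fixed-sample-size counterpart of their variance formula for Poisson hull estimators. Our contribution is to turn these ingredients into an information bound for arbitrary costs, and to derive the risk bounds and the matching constructions.

\section{Information Retained by SSL-DRO}

We first specify the class of estimators and then state the inequality on which all of our lower bounds rest. Proofs are in the appendix. We write $|\cdot|$ for the Euclidean norm and $\|g\|_\infty$ for the essential supremum of $|g|$.

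\subsection{Defining the estimators:}

The unlabeled predictors are i.i.d.\ with law $Q$ and independent of $\D$. To allow randomization, we regard an independent uniform seed as part of $\D$.

A \emph{fit} is specified by a closed convex set $\Theta\subseteq\R^p$ and the following objects, each of which may depend on $\D$ in a Borel manner:
\begin{itemize}
\item a nonempty set $I\subseteq\{1,\dots,n\}$ of training indices;
\item a finite set $\mathcal S\supseteq\{Z_i\}_{i\in I}$ and a finite label set $\mathcal Y$, which give $\X=\mathcal S\cup(\{X_j\}_{j>n}\times\mathcal Y)$;
\item a real-valued Borel loss $l(z,\beta)$, convex in $\beta\in\R^p$;
\item a Borel cost $c$ with values in $[0,\infty]$ and $c(z,z)=0$, and a radius $\delta\in[0,\infty)$.
\end{itemize}
The fit is the minimizer $\hat\beta$ of \eqref{DRO} over $\Theta$, with $P_n$ replaced by the empirical measure of $\{Z_i\}_{i\in I}$. We assume that a minimizer exists almost surely, and take the one of least norm. This includes the classification version of \cite{BK}, where $\mathcal Y=\{-1,1\}$, and the regression version, where $\X=\{X_j\}_{j\le N}\times\{Y_i\}_{i\le n}$.

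Given $K$ fits, put
\[
\T=(\D,\hat\beta_1,\dots,\hat\beta_K),\qquad k=K(n+p+1).
\]
A \emph{$K$-fit estimator} is any Borel function of $\T$. For example, five-fold cross-validation over ten pairs $(c,\delta)$, followed by refitting, is a $60$-fit estimator.

\subsection{Bounding the information:}

For a centered, square-integrable, vector-valued function $g$ of the predictor, define
\[
\I(g)=E\,\Big|\,E\Big[\sum_{j>n}g(X_j)\ \Big|\ \T\Big]\Big|^2 .
\]
If $Q$ is perturbed with score $g$, this is the trace of the Fisher information in $\T$. The whole unlabeled sample carries information $M\,E|g|^2$.

\begin{theorem}\label{thm:info}
For any $K$ fits, any $N$ and any $Q$,
\begin{equation}\label{info1}
\I(g)\le E\max_{b\subseteq\{n+1,\dots,N\},\,|b|\le k}\ \sum_{j\in b}|g(X_j)|^2+k\sigma_g^2,
\end{equation}
where $\sigma_g^2$ is the largest eigenvalue of $E[gg^T]$. If $g$ is bounded, then
\begin{equation}\label{info2}
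\I(g)\le k\,\|g\|_\infty^2\,\big(1+\min\{1,4k/M\}\big).
\end{equation}
\end{theorem}

The reason is that, once ties are broken, at most $k$ unlabeled points are active at the solutions. This count is not enough by itself, because a point selected from a large sample can encode a statistic of the entire sample. Convexity supplies the missing property. Given the active points, all that is known about each other point is that it falls in the region where it would be inactive.

To illustrate, suppose that $f=\log(dQ_1/dQ_0)$ satisfies $|f|\le\epsilon$, and keep the law of $\D$ fixed. The path $dQ_t\propto e^{tf}dQ_0$ has scores $g_t$ bounded by $2\epsilon$. The probability of an event determined by $\T$ changes along this path at rate at most $\frac12\I(g_t)^{1/2}$. Hence the laws of $\T$ under $Q_0$ and $Q_1$ are within total variation distance $\epsilon\sqrt{2k}$, for every $N$.

\section{Limits on the Error Improvement}\label{sec:limits}

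We begin with a model in which unlabeled data are especially useful. Under $P_\theta$, let $Y$ be uniform on $\{-1,1\}$ and let $X=Y\theta+\zeta$, with $\zeta\sim\mathcal N(0,I_d)$ independent of $Y$. We take $\theta\in\mathcal C=[d^{-1/2},2d^{-1/2}]^d$, so that $1\le|\theta|\le2$. The logistic model is correctly specified, with parameter $2\theta$. For $l(x,y,\beta)=\log(1+e^{-y\beta^Tx})$, write $\mathcal E_\theta(\beta)=E_\theta\,l(Z,\beta)-E_\theta\,l(Z,2\theta)$.

\begin{theorem}\label{thm:gauss}
There are absolute constants $c_1,C_1>0$ such that, for all $d$, $n$, $N>n$ and $K$, every $K$-fit estimator $T$ with $p=d$ satisfies
\[
\sup_{\theta\in\mathcal C}E_\theta\,\mathcal E_\theta(T)\ \ge\ c_1\,\frac{d}{K(n+d+1)}\cdot\frac{d}{d+\log(N/n)} .
\]
If $N\ge d$, a moment estimator has expected excess risk at most $C_1d/N$ throughout $\mathcal C$.
\end{theorem}

The supervised estimator $\frac2n\sum_iY_iX_i$ has excess risk $O(d/n)$. Thus, if $n\ge d$ and $N\le ne^d$, no cost improves on its worst-case risk by more than a factor $O(K)$.

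We next turn to constants. Fix a law $P_0$ with predictor marginal $Q$, and a target $\beta(P)\in\R^p$. For a bounded centered function $h$ with values in $\R^p$, let $dP^h_\theta=(1+\theta^Th)\,dP_0$. We call the target \emph{regular} if there is a centered $\psi\in L^2(P_0)$ such that, for every such $h$, the map $\theta\mapsto\beta(P_\theta^h)$ is continuously differentiable near $0$, with Jacobian $E[\psi h^T]$ at $0$. The mean of $Y\in L^2$ is regular, with $\psi=Y-EY$. So is the least squares coefficient, under finite fourth moments and a nonsingular design, with $\psi=E[XX^T]^{-1}X(Y-X^T\beta(P_0))$.

The local asymptotic minimax risk of a sequence $T=(T_n)$ is
\[
\mathcal R(T)=\sup_h\,\sup_{r>0}\,\liminf_{n\to\infty}\ \sup_{\|\theta\|_\infty\le r/\sqrt n}n\,E_\theta\big|T_n-\beta(P^h_\theta)\big|^2 ,
\]
where both samples are drawn from $P_\theta^h$. Put
\[
V=E|\psi|^2,\qquad m(x)=E[\psi\mid X=x].
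\]
The supervised efficiency bound is $V$. When $N/n\to\infty$, the semi-supervised bound is $V-E|m|^2$ \cite{ZBC,XWS}. The two differ when $m\neq0$, as is typical in misspecified regression. The gain available to SSL-DRO is governed by
\[
\Gamma(\kappa)=\inf\big\{E|m(X)-g(X)|^2+\kappa\|g\|_\infty^2\ :\ g\text{ bounded},\ Eg(X)=0\big\}.
\]

\begin{theorem}\label{thm:lam}
Let the target be regular, let $K$ be fixed, and let $T$ be a sequence of $K$-fit estimators. Then $\mathcal R(T)\ge V-\Gamma(2K)$ for every sequence $N=N_n$. If $N/n\to\infty$, then
\[
\mathcal R(T)\ge V-\Gamma(K).
\]
\end{theorem}

If $m\ne0$, then
\[
\frac{\kappa}{1+\kappa}\,E|m|^2\le\Gamma(\kappa)<E|m|^2 .
\]
The first inequality follows from $\|g\|_\infty^2\ge E|g|^2$. It is an equality when $|m|$ is constant, as $g=m/(1+\kappa)$ shows. For the second, take a small multiple of a bounded centered $g$ with $E[m^Tg]>0$. So whenever abundant unlabeled data lower the efficiency bound, no fixed number of fits reaches the new bound.

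\section{Costs That Attain the Bound}

The constant $\Gamma(K)$ is exact.

\begin{theorem}\label{thm:sharp}
Suppose that $Q$ is nonatomic and $N/n\to\infty$.
\begin{enumerate}
\item[(a)] For every regular target and fixed $K$, the infimum of $\mathcal R(T)$ over sequences of $K$-fit estimators equals $V-\Gamma(K)$.
\item[(b)] Let $\beta(P)=E_PY$. Suppose that $EY^4<\infty$ and that $Y$ has a density bounded away from zero on bounded intervals. Let $\hat\beta$ solve \eqref{DRO} with $l(x,y,\beta)=(y-\beta)^2$, $\X=\{X_j\}_{j\le N}\times\{Y_i\}_{i\le n}$ and $\delta=1$. The infimum of $\mathcal R(\hat\beta)$ over sequences of $\D$-dependent costs equals $V-\Gamma(1)$.
\end{enumerate}
\end{theorem}

Part (a) uses an auxiliary loss and an affine transformation of the fits. Part (b) uses neither. When $m\neq0$, it shows that a solution of \eqref{DRO} can have smaller risk $\mathcal R$ than every supervised estimator. It also gives the value $\sigma^2+\frac12$ in the Introduction.

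In the construction, a labeled point may move only within a cell of predictor space assigned to it. The cell is ordered so that the adversary prefers its first unlabeled point. The position of that point is approximately exponential, with a rate that reveals the local density. These costs depend on $P_0$, as the lower bound permits, and are only Borel measurable. We use them to establish sharpness and do not propose them for practice.

\section{Discussion on Small Uncertainty Sets}

For a metric cost and a small radius, few labeled points can reach an unlabeled one, and the information bound becomes stronger.

\begin{theorem}\label{thm:radius}
Fix $\varrho,\bar d,C_0>0$. Suppose that each fit has a cost satisfying $c((x,y),(x',y'))\ge|x-x'|^\varrho$ and a radius at most a deterministic $\delta_n>0$. Suppose that $Q$ gives mass at most $C_0r^{\bar d}$ to every ball of radius $r$. Then, for bounded centered $g$,
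\begin{equation}\label{info3}
\I(g)\le2K\|g\|_\infty^2\Big\{(C_0+1)\,n\,\big(N^{\varrho}\delta_n^{\bar d}\big)^{1/(\bar d+\varrho)}+p+1\Big\}.
\end{equation}
If, in addition, the target is regular, $K$ is fixed and $N^\varrho\delta_n^{\bar d}\to0$, then every sequence of estimators built from these fits has $\mathcal R(T)\ge V$.
\end{theorem}

After rescaling, this covers powers of any norm on $\R^d$. The condition on $Q$ holds with $\bar d=d$ for a bounded density. It also holds for a bounded density on a compact smooth submanifold of dimension $\bar d$.

For $\varrho=2$, $N=\gamma n$ and $\bar d\ge3$, the radius proposed in \cite{BK}, derived there for a correctly specified linear model, has order $n^{-1/2-3/(2\bar d+2)}$. Substituting this order in \eqref{info3} gives
\[
\I(g)=O\big(n^{1/2+3/(2\bar d+2)}\big)\,\|g\|_\infty^2=o(n).
\]
With this tuning, the information retained from the unlabeled sample is negligible on the scale $n$ of the labeled sample.

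\section{Conclusions}

With a convex loss, a support constraint lets only about $n+p+1$ unlabeled points determine the estimator. This limits the gain from any cost and radius chosen from the labeled data. In the settings of Theorems~\ref{thm:gauss} and~\ref{thm:lam}, a robust method that uses a much larger unlabeled sample efficiently must go beyond a fixed number of fits. It could, for example, constrain the predictor marginal as in \cite{FCCS}, or learn the cost from the unlabeled data, as the graph-based suggestion in \cite{BK} would do. We do not know whether the logarithm in Theorem~\ref{thm:gauss} is needed for the logistic loss.

\appendix
\section{Supplementary Material: Technical Details for Theorems \ref{thm:info}--\ref{thm:radius}}

We prove the information bound first, then convert it into risk bounds, and then give the constructions. The last subsection treats small radii.

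\subsection{Proof of Theorem \ref{thm:info}}\label{app:info}

In Steps 1--4 we condition on $\D$.

\medskip\noindent\textbf{Step 1: a perturbed dual problem.}
Consider one fit, and let $F(\beta)$ be the inner maximum in \eqref{DRO}. For $\xi=(\beta,\lambda)$ and $i\in I$, put
\[
f_i^0(\xi)=\max_{z\in\mathcal S}\{l(z,\beta)-\lambda c(z,Z_i)\},\qquad
f_i(x,\xi)=\max_{y\in\mathcal Y}\{l(x,y,\beta)-\lambda c((x,y),Z_i)\}.
\]
Terms of infinite cost are omitted. The function $f_i^0$ is finite and convex on $\R^{p+1}$. Each $f_i(x,\cdot)$ is either finite and convex or identically $-\infty$. Linear programming duality, as in \cite[Section 3.2]{BK}, gives
\[
F(\beta)=\min_{\lambda\ge0}\Big\{\lambda\delta+\frac1{|I|}\sum_{i\in I}\max\big\{f_i^0(\xi),\max_{j>n}f_i(X_j,\xi)\big\}\Big\}.
\]
Let $\hat\lambda$ attain this minimum at $\hat\beta$.

An arbitrary cost can produce many ties, which we remove by a random perturbation in the spirit of \cite{CG}. Let $W_j=(X_{n+j},U_j)$, with independent marks $U_j$ uniform on $[0,1]$, and let $\bar Q$ be the law of $W_j$. For $\eta>0$ and a finite index set $J$, define
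\begin{align*}
\phi_{i,J}(\xi)&=\max\big\{f_i^0(\xi),\ \max_{j\in J}\,[f_i(X_{n+j},\xi)+\eta^2U_j]\big\},\\
G_J(\xi)&=\lambda\delta+\eta|\beta|^2+\eta^2\lambda^2+\frac1{|I|}\sum_{i\in I}\phi_{i,J}(\xi).
\end{align*}
The function $G_J$ is strongly convex. It has a unique minimizer $\xi_J=(\beta_J,\lambda_J)$ on $\Theta\times[0,\infty)$. For the full sample $J=[M]:=\{1,\dots,M\}$, comparison with $(\hat\beta,\hat\lambda)$ gives
\[
F(\beta_J)-F(\hat\beta)+\eta\big(|\beta_J|^2-|\hat\beta|^2\big)+\eta^2\lambda_J^2\le\eta^2(1+\hat\lambda^2).
\]
Since $F(\beta_J)\ge F(\hat\beta)$, letting $\eta\to0$ gives $\limsup|\beta_J|\le|\hat\beta|$, $F(\beta_J)\to F(\hat\beta)$ and $\eta\lambda_J\to0$. The minimizer of least norm is unique, so
\begin{equation}\label{limit}
\beta_{[M]}\to\hat\beta\quad\text{and}\quad\eta^2\lambda_{[M]}\to0\quad\text{almost surely.}
\end{equation}

\medskip\noindent\textbf{Step 2: the active points.}
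Define the inactive region and the active set by
\[
A_J=\{(x,t):f_i(x,\xi_J)+\eta^2t<\phi_{i,J}(\xi_J)\text{ for all }i\in I\},\qquad
B_J=\{j\in J:W_j\notin A_J\}.
\]
They have the following stability property.
\begin{itemize}
\item[(S)] Let $J'\subseteq J$. If the points $W_j$, $j\in J\setminus J'$, all lie in $A_J$, or all lie in $A_{J'}$, then $\xi_J=\xi_{J'}$ and $A_J=A_{J'}$.
\end{itemize}
Indeed, the strict inequalities and continuity imply that $\phi_{i,J}=\phi_{i,J'}$ for all $i$ near $\xi_J$ in the first case, and near $\xi_{J'}$ in the second. That point is then a local, and hence global, minimizer of both objectives.

Let $I_J=\{i\in I:\phi_{i,J}(\xi_J)>f_i^0(\xi_J)\}$. We claim that
\begin{equation}\label{count}
|B_J|\le|I_J|+p+1\quad\text{almost surely.}
\end{equation}
Fix the predictors. Suppose that $I_J=I'$ and that $b\subseteq B_J$ has $|I'|+p+2$ elements. For each $j\in b$ there is an index $i(j)$ such that $f_{i(j)}(X_{n+j},\cdot)$ is finite and
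\[
\eta^2U_j=t_{i(j)}-f_{i(j)}(X_{n+j},\xi).
\]
Here $\xi=\xi_J$ and $t_i=\phi_{i,J}(\xi_J)$, so that $t_i=f_i^0(\xi)$ for $i\notin I'$. For given $I'$, $b$ and $i(\cdot)$, the right sides form a locally Lipschitz map of $(\xi,(t_i)_{i\in I'})\in\R^{|b|-1}$ into $\R^{|b|}$. Its image is Lebesgue null. There are finitely many choices of $I'$, $b$ and $i(\cdot)$, which proves \eqref{count}.

For $K$ fits we use the same marks, let $A_J$ be the intersection of the inactive regions, and let $B_J$ be the union of the active sets. Property (S) holds for all fits simultaneously, and $|B_J|\le k$ almost surely.

\medskip\noindent\textbf{Step 3: the information in the active points.}
Write $A=A_{[M]}$ and $B=B_{[M]}$, and let $\mathcal G_\eta$ be generated by $\D$, $B$ and $(W_j)_{j\in B}$. By (S), for each $b\subseteq[M]$,
\[
\{B=b\}=\{B_b=b\}\cap\{W_j\in A_b\text{ for all }j\in[M]\setminus b\}.
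\]
On this event $A=A_b$, and each perturbed fit equals the one computed from $b$. Thus the perturbed fits are $\mathcal G_\eta$-measurable. Moreover, $B_b$ and $A_b$ depend only on $(W_j)_{j\in b}$. Given $\mathcal G_\eta$, the inactive points are therefore i.i.d.\ with law $\bar Q(\cdot\mid A)$.

Let $S=\sum_{j>n}g(X_j)$. Because $g$ is centered,
\[
E|S|^2=E\sum_{j\le M}|g(X_{n+j})|^2=E\sum_{j\in B}|g(X_{n+j})|^2+E\big[(M-|B|)\,\bar Q(|g|^2\mid A)\big].
\]
Conditional independence gives
\[
E\big|S-E[S\mid\mathcal G_\eta]\big|^2=E\big[(M-|B|)\{\bar Q(|g|^2\mid A)-|\bar Q(g\mid A)|^2\}\big].
\]
Subtracting, we obtain
\begin{equation}\label{identity}
E\big|E[S\mid\mathcal G_\eta]\big|^2=E\sum_{j\in B}|g(X_{n+j})|^2+\Lambda,\qquad
\Lambda=E\big[(M-|B|)\,|\bar Q(g\mid A)|^2\big].
\end{equation}

\medskip\noindent\textbf{Step 4: the remainder.}
Let $A'=A_{[M-1]}$ and $v=1-\bar Q(A')$. By (S), $M\notin B$ if and only if $W_M\in A'$, and in that case $A=A'$. Exchangeability gives
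\[
M\,Ev=E|B|,\qquad\Lambda=M\,E\,\frac{|\bar Q(g1_{A'})|^2}{1-v},
\]
with $0/0=0$. The first identity is the sampling lemma of \cite{Efron,GW}. Since $g$ is centered, Cauchy--Schwarz gives $|\bar Q(g1_{A'})|^2\le\sigma_g^2\,v(1-v)$. Hence
\begin{equation}\label{rem1}
\Lambda\le\sigma_g^2\,E|B|.
\end{equation}

For bounded $g$ we also have $|\bar Q(g1_{A'})|\le\|g\|_\infty\min\{v,1-v\}$, so $\Lambda\le2\|g\|_\infty^2M\,Ev^2$. To bound $Ev^2$, add an independent point and put $J=[M+1]$. Call an ordered pair $(j,j')$ of distinct indices \emph{bad} if both $W_j$ and $W_{j'}$ lie outside $A_{J\setminus\{j,j'\}}$. Each pair is bad with probability $Ev^2$.

By (S), a bad pair has $j\in B_{J\setminus\{j'\}}$ and $j'\in B_{J\setminus\{j\}}$. If $j'\notin B_J$, then $B_{J\setminus\{j'\}}=B_J$, and so $j\in B_J$. Thus one member of a bad pair lies in $B_J$, and the other is active after the first is deleted. There are at most $2k^2$ such pairs. Therefore $M(M+1)Ev^2\le2k^2$, and
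\begin{equation}\label{rem2}
\Lambda\le4\|g\|_\infty^2\,k^2/M.
\end{equation}

\medskip\noindent\textbf{Step 5: removing the perturbation.}
We now average over $\D$. Let $\T_\eta$ be $\T$ with the fits replaced by their perturbed versions. For a bounded continuous function $w$, \eqref{limit} gives
\[
E[S^Tw(\T)]=\lim_{\eta\to0}E[S^Tw(\T_\eta)]\le\|w(\T)\|_{L^2}\,\liminf_{\eta\to0}\big\|E[S\mid\mathcal G_\eta]\big\|_{L^2}.
\]
Such functions are dense in $L^2$ of the law of $\T$. Consequently,
\begin{equation}\label{lsc}
\I(g)\le\liminf_{\eta\to0}E\big|E[S\mid\mathcal G_\eta]\big|^2 .
\end{equation}
The theorem follows from \eqref{identity}--\eqref{lsc}, $|B|\le k$ and $\sigma_g\le\|g\|_\infty$. \qed

\subsection{From information to risk}

We use the van Trees inequality \cite{GL} in the following form. Let $(P_\theta)$ be either the Gaussian mixture family or a family $(P_\theta^h)$ near $0$, with $\theta$ in a cube of side $s$ in $\R^p$. Let $h_\theta$ be the score of $Z$, and let $g_\theta=E_\theta[h_\theta\mid X]$ be the score of $X$. Let $\nu$ be the product of the densities $(2/s)\cos^2(\pi t/s)$, $|t|\le s/2$, translated to the cube.

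\begin{lemma}\label{lem:vt}
If $\beta(\theta)\in\R^p$ is continuously differentiable, every $K$-fit estimator $T$ satisfies
\[
\int E_\theta|T-\beta(\theta)|^2\,\nu\,d\theta\ \ge\
\frac{\big(\int\operatorname{div}\beta(\theta)\,\nu\,d\theta\big)^2}{\sup_\theta\{nE_\theta|h_\theta|^2+\I_\theta(g_\theta)\}+4\pi^2p/s^2}.
\]
\end{lemma}

\begin{proof}
By projecting onto a large ball, we may assume that $T$ is bounded. Draw $\theta$ from $\nu$, and put $S_1=\sum_{i\le n}h_\theta(Z_i)$ and $S_2=\sum_{j>n}g_\theta(X_j)$. Since $\nu$ vanishes on the boundary, integration by parts gives
\[
E\big[(T-\beta(\theta))^T(S_1+S_2+\nabla\log\nu(\theta))\big]=\int\operatorname{div}\beta(\theta)\,\nu\,d\theta .
\]
The left side is unchanged if $S_2$ is replaced by $E[S_2\mid\theta,\T]$. The three summands are then orthogonal, because $S_1$ is a function of $(\theta,\T)$ and, given $\theta$, $S_1$ and $S_2$ are independent and centered. Apply Cauchy--Schwarz, using $E|\nabla\log\nu|^2=4\pi^2p/s^2$.
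\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

\textbf{Step 1: estimation error.}
Here $h_\theta=YX-\theta\sim\mathcal N(0,I_d)$ and $g_\theta=X\tanh(\theta^TX)-\theta$. Thus $\sigma_{g_\theta}\le1$ and $|g_\theta|^2\le(|\zeta|+4)^2\le2|\zeta|^2+32$.

Suppose that $M\ge k$, and let $\Xi$ be the average of the $k$ largest values of $|\zeta_j|^2$, $j>n$. By Jensen's inequality,
\[
e^{E\Xi/4}\le\frac1k\sum_{j>n}Ee^{|\zeta_j|^2/4}=\frac Mk\,2^{d/2}.
\]
Hence \eqref{info1} gives $\I_\theta(g_\theta)\le k\{36d+8\log(N/n)\}$. If $M<k$, this bound follows from $\I_\theta(g_\theta)\le Md$.

Apply Lemma~\ref{lem:vt} with $\beta(\theta)=2\theta$ and $s=d^{-1/2}$. Since $nd+4\pi^2d^2\le40kd$,
\begin{equation}\label{mse}
\sup_{\theta\in\mathcal C}E_\theta|T-2\theta|^2\ge\frac{d^2}{k\{19d+2\log(N/n)\}}.
\end{equation}

\medskip\noindent\textbf{Step 2: excess risk.}
For a unit vector $a$ we have $1\le E_\theta(a^TX)^2\le5$ and $E_\theta(a^TX)^4\le43$. If $|\beta|\le6$, the inequalities of Chebyshev and Cauchy--Schwarz give
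\[
E_\theta\big[(a^TX)^2\,1\{|\beta^TX|\le200\}\big]\ge\tfrac12 .
\]
The second derivative of $t\mapsto\log(1+e^{-t})$ is bounded below on $[-200,200]$. So $\mathcal E_\theta$ is strongly convex on $\{|\beta|\le6\}$, with an absolute modulus. This ball contains the ball of radius $2$ about $2\theta$. By convexity,
\[
\mathcal E_\theta(\beta)\ge c_2\min\{|\beta-2\theta|^2,4\}\quad\text{for all }\beta,
\]
with an absolute $c_2>0$. The projection $T'$ of $T$ onto $2\mathcal C$ is again a $K$-fit estimator. As $2\mathcal C$ has diameter $2$, we have $|T'-2\theta|^2\le\min\{|T-2\theta|^2,4\}$. Applying \eqref{mse} to $T'$ proves the lower bound.

\medskip\noindent\textbf{Step 3: the moment estimator.}
Let $\hat\Sigma=N^{-1}\sum_{j\le N}X_jX_j^T$, whose mean is $\Sigma=I_d+\theta\theta^T$. Let $\tilde\theta$ minimize the operator norm $\|\hat\Sigma-I_d-tt^T\|$ over $t\in\mathcal C$. Since $|\tilde\theta+\theta|\ge2$,
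\[
|\tilde\theta-\theta|\le\tfrac12|\tilde\theta+\theta|\,|\tilde\theta-\theta|\le\|\tilde\theta\tilde\theta^T-\theta\theta^T\|\le2\|\hat\Sigma-\Sigma\|.
\]
The vectors $\Sigma^{-1/2}X_j$ are centered and isotropic, with sub-Gaussian norm bounded by an absolute constant. For $N\ge d$, integrating the tail bound of \cite[Theorem 4.6.1]{Ver} gives $E\|\hat\Sigma-\Sigma\|^2=O(d/N)$. The Hessian of $\mathcal E_\theta$ is at most $\frac54I_d$, so $2\tilde\theta$ has the stated excess risk. \qed

\subsection{Proof of Theorem \ref{thm:lam}}\label{app:lam}

Fix $h\neq0$ and $r$, and let $g=E[h\mid X]$. On the cube $\|\theta\|_\infty\le r/\sqrt n$, the scores $h_\theta=h/(1+\theta^Th)$ and $g_\theta=g/(1+\theta^Tg)$ converge uniformly to $h$ and $g$. By \eqref{info2},
\begin{equation}\label{kappa}
\sup_\theta\I_\theta(g_\theta)\le n\{\kappa\|g\|_\infty^2+o(1)\},
\end{equation}
with $\kappa=2K$ in general and $\kappa=K$ if $N/n\to\infty$. Apply Lemma~\ref{lem:vt}, let $n\to\infty$, and then let $r\to\infty$. Using $a^2/b\ge2a-b$ for $b>0$, we get
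\[
\mathcal R(T)\ge\frac{(E[\psi^Th])^2}{E|h|^2+\kappa\|g\|_\infty^2}\ge V-E|\psi-h|^2-\kappa\|g\|_\infty^2 .
\]
Given any bounded centered $g$, choose $h=g+\psi'-E[\psi'\mid X]$, where $\psi'$ is bounded and tends to $\psi$ in $L^2$. Then $E[h\mid X]=g$ and $E|\psi-h|^2\to E|m-g|^2$. (For $h=0$ the resulting bound is trivial.) Optimizing over $g$ gives $\mathcal R(T)\ge V-\Gamma(\kappa)$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

The lower bounds are Theorem~\ref{thm:lam}. For the upper bounds we construct an estimator $\tilde\beta$ and then realize it through \eqref{DRO}. For a vector, $\Var$ denotes the trace of the covariance. Since $Q$ is nonatomic, all observed predictors are distinct almost surely.

\medskip\noindent\textbf{Step 1: a dual form of the constant.}
The functional
\[
(a,u)\mapsto E|m-a-u|^2+(E|u|)^2/K,\qquad a\in\R^p,\quad u\in L^2(Q;\R^p),
\]
is convex and continuous. On a sublevel set, $E|u|$ and $|a+Eu|$ are bounded, hence so is $a$, and then so is $\|u\|_{L^2}$. Thus a minimizer $(a,u)$ exists.

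Put $g_*=m-a-u$ and $\tau=E|u|$. Varying $a$ gives $Eg_*=0$. Varying $u$ in a direction $w$ gives $E[g_*^Tw]\le(\tau/K)E|w|$, so $\|g_*\|_\infty\le\tau/K$. Rescaling $u$ gives $E[g_*^Tu]=\tau^2/K$. It follows that
\[
\Gamma(K)\le E|m-g_*|^2+\tau^2/K=E|m|^2-E|g_*|^2-\tau^2/K .
\]
Since $\Var(\psi-u)=V-E|m|^2+E|g_*|^2$, we conclude that $\Var(\psi-u)+\tau^2/K\le V-\Gamma(K)$.

Fix $\epsilon\in(0,1)$. By $L^2$ approximation, we may replace $u$ by a nonzero simple function $\sum_\ell u_\ell1_{C_\ell}$ such that
\begin{equation}\label{dual}
\Var(\psi-u)+\tau^2/K\le V-\Gamma(K)+\epsilon,\qquad\tau=E|u|=\sum_\ell q_\ell|u_\ell|.
\end{equation}
Here the $C_\ell$ are disjoint, $u_\ell\ne0$ and $q_\ell=Q(C_\ell)>0$. For part (b) we also arrange that $u$ takes both signs, by changing it on sets of small measure.

\medskip\noindent\textbf{Step 2: estimating the density by first arrivals.}
Split $C_\ell$ into $n_\ell=\lfloor(1-\epsilon)Knq_\ell|u_\ell|/\tau\rfloor$ cells of equal $Q$-measure. Call all the cells $D_1,\dots,D_{n'}$, and let $e_t$ be the value of $u/|u|$ on $D_t$. Choose Borel maps $\Phi_t:D_t\to[0,1)$ that carry $Q(\cdot\mid D_t)$ to the uniform law. Draw independent uniform shifts $\omega_t$ from the seed. For a constant $L\ge1$, define
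\begin{align*}
\chi(x)&=M\,Q(D_t)\,\big((\Phi_t(x)+\omega_t)\bmod1\big),\qquad x\in D_t,\\
H_t&=\min\big(\{L\}\cup\{\chi(X_j):j>n,\ X_j\in D_t\}\big).
\end{align*}
With $\mu_0=\int_0^Le^{-v}dv$ and $\mu_1=\int_0^Lve^{-v}dv$, put
\begin{equation}\label{tilde}
\tilde\beta=\beta(P_0)+\frac1n\sum_{i\le n}\{\psi(Z_i)-u(X_i)+Q(u)\}+\frac{\tau}{\mu_1n'}\sum_{t\le n'}e_t(\mu_0-H_t).
\end{equation}

Fix $h$ and $r$, and let $g=E[h\mid X]$. The following estimates are uniform over $t$ and $\|\theta\|_\infty\le r/\sqrt n$. Since $M/n\to\infty$, eventually $MQ(D_t)>L$. For $0<v\le L$, the set $\{x\in D_t:\chi(x)\le v\}$ then has $Q$-measure $v/M$. Let $g_{t,v}$ be the $Q$-average of $g$ on this set. Its mean over $\omega_t$ is $Q(g\mid D_t)$. Therefore
\[
E_\theta H_t=E\int_0^L\Big(1-\frac vM(1+\theta^Tg_{t,v})\Big)^Mdv=\mu_0-\mu_1\,\theta^TQ(g\mid D_t)+O(1/n).
\]
As $n_\ell/n'=q_\ell|u_\ell|/\tau+O(1/n)$, the last term in \eqref{tilde} has mean $Q(ug^T)\theta+O(1/n)$. The labeled average has mean $E[\psi h^T]\theta-Q(ug^T)\theta$. By regularity, $E_\theta\tilde\beta=\beta(P_\theta^h)+o(n^{-1/2})$.

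The law of $H_t$ converges to that of a standard exponential variable capped at $L$, so $\Var_\theta H_t\le1+o(1)$. For $t\ne t'$ and $v,v'<L$,
\[
P_\theta(H_t>v,\,H_{t'}>v')=E(1-\pi_1-\pi_2)^M,
\]
where $\pi_1,\pi_2=O(1/M)$ are functions of $\omega_t$ and $\omega_{t'}$, respectively. This differs from the product of the marginal probabilities by at most $M\,E[\pi_1\pi_2]=O(1/M)$. Integrating over $v$ and $v'$ shows that the covariance of $H_t$ and $H_{t'}$ is $O(1/M)=o(1/n)$. The two sums in \eqref{tilde} are independent, so
\begin{equation}\label{upper}
\limsup_{n\to\infty}\ \sup_{\|\theta\|_\infty\le r/\sqrt n}n\,E_\theta|\tilde\beta-\beta(P^h_\theta)|^2\le\Var(\psi-u)+\frac{\tau^2}{\mu_1^2(1-\epsilon)K}.
\end{equation}
The estimator does not depend on $h$ or $r$. By \eqref{dual}, the right side is at most $(V-\Gamma(K)+\epsilon)/(\mu_1^2(1-\epsilon))$, which tends to $V-\Gamma(K)$ as $\epsilon\to0$ and $L\to\infty$.

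\medskip\noindent\textbf{Step 3: proof of (a).}
Since $n'\le Kn$, we can distribute the cells among $K$ fits so that, within each fit, they are attached to distinct labeled points $Z_{i(t)}$. Take $I=\{1,\dots,n\}$, $\mathcal S=\{Z_i\}_{i\le n}$, any nonempty $\mathcal Y$, and $\delta=1$. Moving $Z_{i(t)}$ to another point with predictor in $D_t$ costs $1$. Every other move costs $\infty$. All plans of finite cost are then feasible.

For $x\in D_t\setminus\{X_1,\dots,X_n\}$, let
\[
l(x,y,\beta)=\tfrac12|\beta|^2+(L-\chi(x))^+\,(2L-e_t^T\beta),
\]
and let $l=\frac12|\beta|^2$ elsewhere. Take $\Theta=\{|\beta|\le L\}$. On $\Theta$ we have $2L-e_t^T\beta>0$, so
\[
F(\beta)=\tfrac12|\beta|^2+\frac1n\sum_t(L-H_t)(2L-e_t^T\beta),
\]
where the sum runs over the cells of the fit. The minimizer is $n^{-1}\sum_te_t(L-H_t)\in\Theta$. Hence $\tilde\beta$ is a function of $\D$ and the sum of the $K$ fits, and (a) follows from \eqref{upper}.

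\medskip\noindent\textbf{Step 4: proof of (b).}
Now $K=p=1$, $e_t=\pm1$ and $\beta(P_0)+\psi=Y$. Choose $R$ with $P_0(|Y|>R)<\epsilon/2$. Suppose first that
\begin{equation}\label{good}
\#\{i:|Y_i|\le R\}\ge n'\qquad\text{and}\qquad\frac1n\sum_i|Y_i|\le E|Y|+1 .
\end{equation}
Then $|\tilde\beta|\le R_1$ for a constant $R_1$. Attach the cells to distinct indices $i(t)$ with $|Y_{i(t)}|\le R$, and let $I_0$ be the set of remaining indices. Define
\[
y_t(v)=e_t\Big(\alpha_{e_t}+\frac{n\tau}{\mu_1n'}(L-v)\Big),\qquad0\le v\le L,
\]
choosing $\alpha_+,\alpha_-\ge R+2R_1+3$ so that
\begin{equation}\label{match}
\frac1n\Big(\sum_ty_t(H_t)+\sum_{i\in I_0}Y_i\Big)=\tilde\beta .
\end{equation}
To see that this is possible, note that each $H_t$ has the same coefficient on both sides. So \eqref{match} only prescribes $(n_+\alpha_+-n_-\alpha_-)/n$ as a bounded function of $\D$, where $n_\pm$ counts the cells of each sign. Both ratios $n_\pm/n$ are bounded away from zero. We can thus take $\alpha_\pm$ to be bounded functions of $\D$, and then $|y_t(v)|\le R_2$ for a constant $R_2$.

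Let $\Omega_n$ be the event that \eqref{good} holds and every point of $[-R_2,R_2]$ lies within $n^{-3/4}$ of an observed label. By the assumption on the density, the last condition fails with probability $O(n^{3/4}e^{-c_3n^{1/4}})$ for some $c_3>0$. With Chebyshev's inequality for \eqref{good}, this gives $P_\theta(\Omega_n)\to1$ uniformly.

On $\Omega_n$, let $[y]$ be the observed label nearest to $y$, with ties resolved downward. This is a nondecreasing function of $y$. Allow $Z_{i(t)}$ to move, at cost $1$, to $(X_{i(t)},[y_t(L)])$ and to the points
\[
\big(x,[y_t(\chi(x))]\big),\qquad x\in D_t\setminus\{X_1,\dots,X_n\},\quad\chi(x)\le L.
\]
Every other move costs $\infty$. This cost does not depend on the unlabeled sample.

Put $Y'_{i(t)}=[y_t(H_t)]$, put $Y_i'=Y_i$ for $i\in I_0$, and let $\bar\beta$ be the average of the $Y_i'$. By \eqref{match}, $|\bar\beta-\tilde\beta|\le n^{-3/4}$, and so $|\bar\beta|\le R_1+1$. Every label to which $Z_{i(t)}$ can move has sign $e_t$ and absolute value at least $R+2R_1+2$. It is therefore at least as far from $\bar\beta$ as $Y_{i(t)}$ is. Among the destinations in $\X$, the label farthest from $\bar\beta$ is $Y'_{i(t)}$. Consequently
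\[
F(\beta)\ge\frac1n\sum_i(Y_i'-\beta)^2\quad\text{for all }\beta,\qquad\text{with equality at }\beta=\bar\beta .
\]
The right side has the unique minimizer $\bar\beta$. Hence $\hat\beta=\bar\beta$, and $|\hat\beta-\tilde\beta|\le n^{-3/4}$ on $\Omega_n$.

Outside $\Omega_n$, let every move cost $\infty$, so that $\hat\beta$ is the sample mean. Since $EY^4<\infty$, Cauchy--Schwarz shows that this event contributes $O(P_\theta(\Omega_n^c)^{1/2})=o(1)$ to the scaled risk. Thus $\hat\beta$ also satisfies \eqref{upper}, which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:radius}}

Consider one fit in the notation of Section~\ref{app:info}, with $J=[M]$. For each $i\in I$, let $\bar c_i$ be the least cost among the destinations that attain the maximum in $\phi_{i,J}(\xi_J)$. The right derivative of $\phi_{i,J}$ in $\lambda$ at $\xi_J$ is $-\bar c_i$, and that of $G_J$ is nonnegative. Hence
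\[
\frac1{|I|}\sum_{i\in I}\bar c_i\le\delta_n+2\eta^2\lambda_J .
\]
Let $\rho_i=\min_{j>n}|X_j-X_i|$. If $i\in I_J$, every maximizing destination has an unlabeled predictor, so $\bar c_i\ge\rho_i^\varrho$. For every $r>0$, it follows that
\[
|I_J|\le\#\{i\le n:\rho_i\le r\}+n\,r^{-\varrho}(\delta_n+2\eta^2\lambda_J).
\]
We have $P(\rho_i\le r)\le C_0Nr^{\bar d}$ and $|I_J|\le n$. By \eqref{limit} and the reverse Fatou lemma,
\[
\limsup_{\eta\to0}E|I_J|\le n\,\big(C_0Nr^{\bar d}+\delta_nr^{-\varrho}\big).
\]
Take $r=(\delta_n/N)^{1/(\bar d+\varrho)}$, apply \eqref{count}, and sum over the $K$ fits. This bounds $\limsup_{\eta\to0}E|B|$ by $K$ times the expression in braces in \eqref{info3}. By \eqref{identity}, \eqref{rem1} and \eqref{lsc}, we have $\I(g)\le2\|g\|_\infty^2\limsup_{\eta\to0}E|B|$, which proves \eqref{info3}.

Finally, for large $n$ the predictor marginals of the local alternatives $P_\theta^h$ satisfy the condition on balls with constant $2C_0$. If $N^\varrho\delta_n^{\bar d}\to0$, then \eqref{kappa} holds with $\kappa=0$. The argument of Section~\ref{app:lam} gives $\mathcal R(T)\ge V-\Gamma(0)=V$. \qed

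\end{document}
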